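# STRONG CONVERGENCE OF KERNEL REGRESSION ESTIMATES WITH UNEQUAL POWER-LAW WINDOW WIDTHS: THE CRITICAL SMOOTHNESS OF THE DESIGN MANIFOLD

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the kernel estimate $m_n$ of $m(x)=E(Y|X=x)$, $x\in R^d$, with window width proportional to $n^{-a_l}$ in the $l$-th coordinate, where $0<a_1\le\dots\le a_d$ and $\sum a_l<1$. Let the kernel lie between two positive multiples of the indicator of the Euclidean unit ball, and fix $1\le k<d$ and $\beta>1$. We prove that $m_n(X)\to m(X)$ a.s., for all distributions such that $E|Y|^p<\infty$ for some $p>1$ and $X$ has a density on a $k$-dimensional $C^\beta$ submanifold, if and only if $a_d\le\max(2a_1,\beta a_k)$. For the $\ell^q$ ball, $1<q<\infty$, the factor 2 is replaced by $q$. The same convergence holds for the unit ball of every norm if and only if $a_d\le\beta a_1$. No regularity of $m$ or of the density is assumed.

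## § 1. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a pair $(X,Y)$ in $R^d\times R$, independent also of that pair. Let $Y$ be integrable and let $\mu$ be the law of $X$. When each coordinate has its own window width, the kernel estimate of $m(x)=E(Y|X=x)$ is

$$m_n(x)=\frac{\sum_{i=1}^nK(H_n^{-1}(X_i-x))Y_i}{\sum_{i=1}^nK(H_n^{-1}(X_i-x))},\qquad H_n=\operatorname{diag}(h_{n1},\dots,h_{nd}),\tag{1}$$

with the value 0 if the denominator vanishes. Throughout the paper

$$h_{nl}=\gamma_ln^{-a_l},\qquad \gamma_l>0,\quad 0<a_1\le\dots\le a_d,\quad a_1+\dots+a_d<1,\tag{2}$$

and $K$ is a Borel function which, for a given norm and some $c_1,c_2>0$, satisfies

$$c_1I(\|x\|\le1)\le K(x)\le c_2I(\|x\|\le1).\tag{3}$$

Unequal exponents are the usual choice when $m$ is thought to be smoother in some coordinates than in others. We study the property

$$m_n(X)\to m(X)\quad\text{a.s.}\tag{4}$$

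For a common width, Devroye [1] proved (4) for every $\mu$ and bounded $Y$. Zhao and Fang [2] replaced boundedness by moment conditions, and further extensions are in [3, 4]. Zhao and Fang stress that the Euclidean norm and the maximum norm serve equally well, since the differentiation theorem holds for both and for every $\mu$.

With unequal widths the two norms behave differently. Windows of the maximum norm are nested boxes, which retain the Besicovitch covering property [5]. Aimar and Forzani [6] showed that windows of the $\ell^q$ norm have this property exactly when $a_d\le qa_1$. Le Donne and Rigot [7], building on Preiss [8], showed that for homogeneous distances its loss entails the failure of differentiation for some measure.

These results treat all measures at once. They do not tell whether failure can occur for the commonest singular designs, those with a density on a smooth manifold. The recent work of Schafgans and Zinde-Walsh [9] allows singular designs and unequal widths, but assumes that $m$ is Hölder continuous, so the difficulty does not arise there. We therefore ask: *how smooth must the manifold be for the choice of norm to stop mattering?*

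For $\beta>1$, a map is of class $C^\beta$ if its derivatives of order $\lceil\beta\rceil-1$ are locally Hölder with exponent $\beta+1-\lceil\beta\rceil$. For $1\le k<d$, let $\mathcal D(k,\beta)$ consist of the laws that have a density with respect to surface measure on some embedded $k$-dimensional $C^\beta$ submanifold of $R^d$. We call the estimate *consistent on* $\mathcal D(k,\beta)$ if (4) holds whenever $\mu\in\mathcal D(k,\beta)$ and $E|Y|^p<\infty$ for some $p>1$. Conditions (2), (3) and $1\le k<d$ are assumed in all four statements below.

**Theorem 1.** *Take the $\ell^q$ norm, $1<q<\infty$. If $\beta>1$ and $\beta\ge a_d/a_k$, the estimate is consistent on $\mathcal D(k,\beta)$.*

**Theorem 2.** *Take the $\ell^q$ norm, $1\le q<\infty$, and suppose $a_d>\max(qa_1,a_k)$. For each $\varepsilon\in(0,1)$ there is a distribution with $Y=m(X)\in\{0,1\}$, and with $\mu\in\mathcal D(k,\beta)$ for all $1<\beta<a_d/a_k$, such that for every kernel satisfying (3)*

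$$P\{m(X)=0,\ \limsup_n m_n(X)=1\}\ge1-\varepsilon.$$

**Corollary.** *Take the $\ell^q$ norm, $1<q<\infty$, and let $\beta>1$. The estimate is consistent on $\mathcal D(k,\beta)$ if and only if*

$$a_d\le\max(qa_1,\ \beta a_k).\tag{5}$$

**Theorem 3.** *Let $\beta>1$. The estimate is consistent on $\mathcal D(k,\beta)$ for every norm and every kernel satisfying (3) if and only if $\beta\ge a_d/a_1$.*

For example, take the widths $n^{-1/10},n^{-3/10},n^{-1/2}$ in $R^3$. With Euclidean windows the critical class is $C^5$ for curves, but only $C^{5/3}$ for surfaces. If every norm is to work, it is $C^5$ for both.

The classical routes to a differentiation theorem are the Besicovitch property and a doubling condition. Under the hypotheses of Theorem 1 both may fail (see the remark at the end). We obtain a maximal inequality instead from curves in the manifold that cross the boundary of a window transversally. Enlarging sets by a one-dimensional maximal function is an idea of Córdoba and Fefferman [10], and our selection of windows is an averaged form of the random selection of Lindenstrauss [11]. We do not treat $\beta=1$, the case $q=1$ of Theorem 1, or widths other than (2).

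## § 2. Proof of the Theorems

We fix the following conventions.

- The letters $c,C$ stand for positive constants whose values may change. We write $c(x),C(x)$ when they depend on $x$.
- After dividing the $l$-th coordinate by $\gamma_l$, we have $\gamma_l=1$. Thus $H_{nn'}=H_nH_{n'}$. We put $\alpha=1-\sum a_l>0$.
- The windows are $W_n=\{z:\|H_n^{-1}z\|\le1\}$ and $S_n(x)=x+W_n$. For an $\ell^q$ norm they decrease with $n$.
- $|E|$ is the Lebesgue measure of a set $E$, and $|\cdot|_\infty$ is the maximum norm.

We say that the windows *differentiate* $\mu$ if, for every $f\in L^1(\mu)$,

$$\frac1{\mu(S_n(x))}\int_{S_n(x)}|f-f(x)|\,d\mu\to0\quad\text{for $\mu$-a.e. }x.\tag{6}$$

The first two lemmas use standard covering and truncation arguments and hold for any norm. Put $R_i=H_{2^i}[-1,1]^d$, and choose $\Lambda$ so that $\Lambda^{-1}R_i\subset W_n\subset\Lambda R_i$ whenever $2^i\le n<2^{i+1}$.

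**Lemma 1.** *Let $\nu$ be a finite measure. For $\mu$-a.e. $x$ and all large $i$,*
$$\nu(x+\Lambda R_i)\le i^2\mu(x+\Lambda^{-1}R_i).$$

*Proof.* Cover $z+\Lambda R_i$ by $C$ translates of $(2\Lambda)^{-1}R_i$. A translate that contains $x$ is contained in $x+\Lambda^{-1}R_i$, so
$$\int_{z+\Lambda R_i}\frac{\mu(dx)}{\mu(x+\Lambda^{-1}R_i)}\le C.$$
Integration in $\nu(dz)$ shows that $\sum_ii^{-2}\nu(x+\Lambda R_i)/\mu(x+\Lambda^{-1}R_i)$ is $\mu$-integrable. Its terms therefore tend to 0 a.e. ∎

**Lemma 2.** *If the windows differentiate $\mu$ and $E|Y|^p<\infty$ for some $p>1$, then (4) holds.*

*Proof.* Put $\nu(A)=E\{|Y|^pI(X\in A)\}$. Fix $x$ at which Lemma 1 holds for $\nu$ and for the standard Gaussian measure, and at which (6) holds for $m$ and for $E(|Y|\,|X=\cdot)$. Let
$$\tau_i=i^{-2}2^i\mu(x+\Lambda^{-1}R_i).$$
The Gaussian case of Lemma 1 gives $\tau_i\ge c(x)i^{-4}2^{\alpha i}$ for large $i$. The probability that some $j<2^{i+1}$ has $X_j\in x+\Lambda R_i$ and $|Y_j|>\tau_i$ is, for large $i$, at most
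$$2^{i+1}\tau_i^{-p}\nu(x+\Lambda R_i)\le2i^4\tau_i^{1-p}.$$
This is summable. Hence almost surely, for large $i$ and $2^i\le n<2^{i+1}$, replacing $Y_j$ by $Y_jI(|Y_j|\le\tau_i)$ does not change $m_n(x)$.

For such $n$ put $p_n=\mu(S_n(x))$, so that $np_n\ge i^2\tau_i$, and
$$V_j=K(H_n^{-1}(X_j-x))\{Y_jI(|Y_j|\le\tau_i)-m(x)\}.$$
By the choice of $x$,
$$|EV_j|\le c_2\int_{S_n(x)}|m-m(x)|\,d\mu+c_2i^2\tau_i^{1-p}p_n=o(p_n).$$
Also $|V_j|\le C(x)\tau_i$ and $E|V_j|\le C(x)p_n$, whence $EV_j^2\le C(x)\tau_ip_n$. For $0<\varepsilon<1$, Bernstein's inequality gives
$$P\Big\{\Big|\sum_{j\le n}(V_j-EV_j)\Big|>\varepsilon np_n\Big\}\le2\exp(-c(x)\varepsilon^2np_n/\tau_i)\le2\exp(-c(x)\varepsilon^2i^2).$$
The denominator of (1) is less than $c_1np_n/2$ with probability at most $\exp(-np_n/8)$. Both bounds are summable in $n$, so $m_n(x)\to m(x)$ a.s. Fubini's theorem gives (4). ∎

In Lemmas 3–5 the hypotheses of Theorem 1 are in force, and $M$ is an embedded $k$-dimensional $C^\beta$ submanifold. Fix $\theta>0$ not exceeding $a_1$, $\beta-1$, $q-1$, or any nonzero difference $|a_l-a_{l'}|$. In particular $\theta<1$.

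**Lemma 3.** *Up to a set of surface measure zero, $M$ is covered by countably many pieces $\Phi(Z)$ with the following properties.*

(i) *$\Phi$ is a $C^\beta$ parametrization of an open part of $M$, and $Z$ is a Borel subset of a closed cube $Q\subset R^k$. The concentric double $Q^*$ lies in the domain of $\Phi$, and $\Phi$ is bi-Lipschitz on $Q^*$.*

(ii) *For some coordinate vector $e$ of $R^k$ and some $j\ge k$, the derivative $\dot\Phi=\partial_e\Phi$ satisfies $|\dot\Phi_j|\ge c$ on $Q^*$.*

(iii) *Put $w_l(t)=\dot\Phi_l(t)$ if $a_l=a_j$, and $w_l(t)=0$ otherwise. There is $i_0$ such that, uniformly for $t\in Z$, $|u|\le1$ and $n\ge2^{i_0}$, we have $t+n^{-a_j}ue\in Q^*$ and*

$$H_n^{-1}\{\Phi(t+n^{-a_j}ue)-\Phi(t)\}=uw(t)+O(|u|^{1+\theta}+n^{-\theta}|u|).\tag{7}$$

*Proof.* Take $\Phi$ from a countable atlas. At a given parameter point, let $j$ be the largest index with $\nabla\Phi_j\ne0$. As $D\Phi$ has rank $k$, we have $j\ge k$. Choose $e$ with $\partial_e\Phi_j\ne0$, and then a rational cube $Q$ about the point, small enough for (i) and (ii). The point belongs to
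$$Z_0=\{t\in Q:\dot\Phi_l(t)=0\text{ for all }l>j\},$$
and only countably many such compact sets arise. Let $Z$ be the Borel set of those $t\in Z_0$ that are accumulation points of $Z_0\cap(t+Re)$. The set $Z_0\setminus Z$ is countable on every line parallel to $e$, and so is null.

Let $t\in Z$ and $l>j$. The zeros of $v\mapsto\dot\Phi_l(t+ve)$ accumulate at 0, so its Taylor polynomial of degree $\lceil\beta\rceil-2$ at 0 vanishes. Hence $|\dot\Phi_l(t+ve)|\le C|v|^{\beta-1}$. Since $\beta a_j\ge\beta a_k\ge a_d$, the $l$-th coordinate on the left of (7) has modulus at most
$$Cn^{a_l-\beta a_j}|u|^\beta\le C|u|^{1+\theta}.$$
This settles the coordinates with $a_l>a_j$. For $a_l=a_j$, use the $\theta$-Hölder continuity of $\dot\Phi$. For $a_l<a_j$, the coordinate is $O(n^{a_l-a_j}|u|)=O(n^{-\theta}|u|)$. ∎

Fix one piece; constants may now depend on it. By a *line* we mean a line in $R^k$ parallel to $e$. For $t\in Z$ let
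$$E_n(t)=\{s\in Q^*:\Phi(s)\in S_n(\Phi(t))\},$$
a set of positive measure. For a Borel set $E\subset R^k$ define
$$\widetilde E=\Big\{s:\ \sup_{b>0}\frac1{2b}\int_{-b}^bI(s+ve\in E)\,dv>\frac15\Big\}.$$
The supremum may be restricted to rational $b$, so the integrands below are jointly measurable. The Hardy–Littlewood inequality on each line gives

$$|\widetilde E|\le C|E|.\tag{8}$$

**Lemma 4.** *Let $i\ge i_0$, let $A\subset Z$ be Borel, and let $n(t)$ be a Borel integer-valued function on $A$ with $2^i\le n(t)<2^{i+1}$. Write $S(t)=S_{n(t)}(\Phi(t))$, $E(t)=E_{n(t)}(t)$, and*

$$g(z)=\int_A\frac{I(z\in S(t))}{|E(t)|}\,dt,\qquad\tilde g(s)=\int_A\frac{I(s\in\widetilde{E(t)})}{|E(t)|}\,dt.\tag{9}$$

*Then $g\le C$ on $R^d$. If moreover $s\in Z$, $i'>i$, $n'\ge2^{i'}$ and $z\in S_{n'}(\Phi(s))$, then*

$$g(z)\le\tilde g(s)+C2^{-\kappa\min(i,\,i'-i)},\qquad\kappa=\theta^3/(4q).\tag{10}$$

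*The constants do not depend on $A$, $n(\cdot)$, $i$, $i'$, $n'$, $s$ or $z$.*

*Proof.* Put $h=2^{-ia_j}$ and $A(z)=\{t\in A:z\in S(t)\}$. Then $\Phi(A(z))\subset z+W_{2^i}$. By Lemma 3(ii), $A(z)$ meets every line in a set of diameter at most $Ch$.

*Step 1.* We show that if a Borel set $F\subset A(z)$ meets every line in length at most $\eta h$, then

$$\int_F\frac{dt}{|E(t)|}\le C\eta.\tag{11}$$

Let $V=\frac13W_{2^{i+1}}$ and cover $z+W_{2^i}$ by $C$ translates $\zeta+V$. Put
$$F_\zeta=F\cap\Phi^{-1}(\zeta+V),\qquad G_\zeta=Q^*\cap\Phi^{-1}(\zeta+2V).$$
Let $t\in F_\zeta$. Since $3V\subset W_{n(t)}$, we have $G_\zeta\subset E(t)$. By (7) with $n=2^{i+1}$, the set $G_\zeta$ contains $t+uhe$ for $|u|\le c$. Comparing lengths line by line gives $|F_\zeta|\le C\eta|G_\zeta|$, and (11) follows. Taking $F=A(z)$ gives $g\le C$.

Now put
$$\delta=2^{-\min(i,\,i'-i)},\qquad\tau=\delta^{\theta^3/4},\qquad y=\Phi(s),\qquad w=w(s).$$
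Because $g\le C$, it suffices to prove (10) for $\delta$ below a fixed constant. Let $\psi(v)=|v|^{q-1}\operatorname{sgn}v$. This function is increasing, and on bounded sets

$$c|v-v'|^q\le|\psi(v)-\psi(v')|\le C|v-v'|^\theta.\tag{12}$$

For $t\in A(z)$ define
$$D(t)=\sum_{l:\,a_l=a_j}w_l\,\psi\Big(\frac{y_l-\Phi_l(t)}h\Big).$$
It measures how transversal the curve $v\mapsto\Phi(s+ve)$ is to the boundary of $S(t)$.

*Step 2.* We show that $t\in A(z)$ and $|D(t)|\ge\tau$ imply $s\in\widetilde{E(t)}$. Let $n=n(t)$ and $\xi=H_n^{-1}(y-\Phi(t))$. As $z$ lies in both windows,
$$\|\xi\|\le1+(n/n')^{a_1}\le1+C\delta^\theta.$$
Also $n^{-\theta}\le\delta^\theta$. The gradient of $\|\cdot\|^q$ at $\xi$ is $(q\psi(\xi_l))_l$. Hence (7), applied at $s$, and (12) give, for $|u|\le1$,

$$\big\|H_n^{-1}\{\Phi(s+n^{-a_j}ue)-\Phi(t)\}\big\|^q\le1+qu\sum_lw_l\psi(\xi_l)+C(|u|^{1+\theta}+\delta^\theta).\tag{13}$$

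The sum equals $(n/2^i)^{a_j(q-1)}D(t)$, so its modulus is at least $\tau$. Put $b=\delta^{\theta/2}$, and take $u$ of sign opposite to $D(t)$ with $b/2\le|u|\le b$. The right side of (13) is then at most
$$1-b\{\tau/2-C\delta^{\theta^2/2}-C\delta^{\theta/2}\},$$
which is less than 1 for small $\delta$. Thus $E(t)$ contains a quarter of the segment $\{s+n^{-a_j}ue:|u|\le b\}$, as required.

*Step 3.* Let $F=\{t\in A(z):|D(t)|<\tau\}$. Suppose that $t$ and $t'=t+uhe$ belong to $F$, with $u>0$. We know that $u\le C$.

The points $\Phi(t),\Phi(t'),y$ lie in $z+W_{2^i}$, whose diameter is at most $C\delta^\theta$. As $\Phi$ is bi-Lipschitz, the segment $[t,t']$ lies within $C\delta^\theta$ of $s$. On this segment, therefore, $\dot\Phi=\dot\Phi(s)+O(\delta^{\theta^2})$. For $a_l=a_j$ put $v_l=(y_l-\Phi_l(t))/h$. Then $|v_l|\le2$ and
$$(y_l-\Phi_l(t'))/h=v_l-uw_l+O(\delta^{\theta^2}).$$
By (12),
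$$2\tau>D(t)-D(t')\ge\sum_{l:\,a_l=a_j}w_l\{\psi(v_l)-\psi(v_l-uw_l)\}-C\delta^{\theta^3}.$$
Every term of the sum is nonnegative. The $j$-th is at least $cu^q$, because $|w_j|\ge c$. Hence $u\le C\tau^{1/q}=C\delta^\kappa$.

By (11), the set $F$ contributes at most $C\delta^\kappa$ to $g(z)$. By Step 2, the set $A(z)\setminus F$ contributes at most $\tilde g(s)$. This proves (10). ∎

**Lemma 5.** *For every finite measure $\nu$ on $R^d$ and every $\lambda>0$,*

$$\big|\{t\in Z:\ \nu(S_n(\Phi(t)))>\lambda|E_n(t)|\text{ for some }n\ge2^{i_0}\}\big|\le C\nu(R^d)/\lambda.\tag{14}$$

*Proof.* For $t$ in this set let $n(t)$ be the least such $n$, and let $A_i$ be the part where $2^i\le n(t)<2^{i+1}$. It suffices to bound $\sum_{i_0\le i\le i_1}|A_i|$ uniformly in $i_1$. All indices below lie in this finite range.

Define successively, for increasing $i$,
$$A_i^\circ=\Big\{t\in A_i:\sum_{r<i}\tilde g_r(t)\le1\Big\},$$
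where $g_r,\tilde g_r$ are the functions (9) for the set $A_r^\circ$. By (8), $\int\tilde g_i\le C|A_i^\circ|$. Since $\sum_r\tilde g_r>1$ on each of the disjoint sets $A_i\setminus A_i^\circ$,

$$\sum_i|A_i|\le C\sum_i|A_i^\circ|\le\frac C\lambda\sum_i\int_{A_i^\circ}\frac{\nu(S(t))}{|E(t)|}\,dt=\frac C\lambda\int\sum_ig_i\,d\nu.\tag{15}$$

Fix $z$ with $\sum_ig_i(z)>0$, and let $i'$ be the largest index with $g_{i'}(z)>0$. Some $s\in A_{i'}^\circ$ has $z\in S(s)$. By Lemma 4 and the definition of $A_{i'}^\circ$,
$$\sum_ig_i(z)\le g_{i'}(z)+\sum_{i<i'}\tilde g_i(s)+C\sum_{i<i'}2^{-\kappa\min(i,\,i'-i)}\le C.$$
Together with (15) this gives (14). ∎

The last two lemmas prepare the counterexample. In both, the norm is $\ell^q$ with $1\le q<\infty$, and $a_d>qa_1$. The first is the negative half of the theorem of [6], which we prove in the form we need.

**Lemma 6.** *For every $N$ there are positive integers $n_1,\dots,n_N$ and points $z_i=(\xi_i,0,\dots,0,\zeta_i)$, with $\xi_i,\zeta_i\in[0,1]$, such that*

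$$-z_i\in\operatorname{int}W_{n_i},\qquad z_j-z_i\notin W_{n_i}\quad(j\ne i).\tag{16}$$

*Proof.* Take an integer $b\ge2$ with $a_d(1-1/b)>qa_1$, and put $n_i=R^{\,b^N-b^{N-i}}$ for an integer $R\ge2$. For $i<j$ we have $n_j/n_i\ge R^{(1-1/b)b^{N-i}}$ and $n_N/n_i\le R^{b^{N-i}}$. So for large $R$

$$q(n_i/n_j)^{a_d}<\{3^{-N}(n_i/n_N)^{a_1}\}^q\qquad(i<j).\tag{17}$$

Put
$$\xi_i=3^{i-N-1}n_N^{-a_1},\qquad u_i=\xi_in_i^{a_1},\qquad v_i=(1-u_i^q)^{1/q},\qquad\zeta_i=v_in_i^{-a_d}.$$
Then $3^{-N}(n_i/n_N)^{a_1}\le u_i\le1/3$, $v_i\ge2/3$ and $\|H_{n_i}^{-1}z_i\|=1$. For $i<j$ we have $\xi_j-\xi_i\ge2\xi_i$, and convexity of $|\cdot|^q$ with (17) gives
$$\|H_{n_i}^{-1}(z_j-z_i)\|^q\ge2^qu_i^q+v_i^q-q(n_i/n_j)^{a_d}>1.$$
Also by (17),
$$\|H_{n_j}^{-1}(z_i-z_j)\|\ge\tfrac23(n_j/n_i)^{a_d}-1>1.$$
Finally multiply all the $z_i$ by a common factor slightly less than 1. ∎

We next stack translates of this configuration at different heights, so that their projections fill almost all of $R^k$.

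**Lemma 7.** *For $\varepsilon\in(0,1)$ there are $\eta>0$, a $C^\infty$ function $g$ on $R^k$ and a closed set $G\subset R^k$, both periodic with respect to a cubic lattice, with the following properties.*

(i) *$G$ has density at least $1-\varepsilon$.*

(ii) *$g(s)=g(t)$ whenever $t\in G$ and $|s-t|_\infty\le\eta$.*

(iii) *For each $t\in G$ there is a positive integer $n(t)$ such that, for every continuous $f$ with $\sup|f-g|\le\eta$, the set*
$$E=\{s\in R^k:(s-t,0,\dots,0,f(s)-f(t))\in W_{n(t)}\}$$
*satisfies $|E|\ge\eta$ and $|E\cap G|\le\varepsilon|E|$.*

*Proof.* Take an integer $L\ge2/\varepsilon$ and apply Lemma 6 with $N=L^2$. Put $N'=N+L$, and $z_i=0$ for $N<i\le N'$. Choose $\eta_0\in(0,1]$ so that the relations (16) survive the addition of any vector of maximum norm at most $\eta_0$. Let $\rho=\eta_0/(4N')$.

Divide $R^k$ into the cells $\rho(v+[0,1)^k)$, $v\in\mathbb Z^k$. Each $v$ has a unique representation
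$$v=\big(N'(\lambda_1+\lfloor\xi_i/(N'\rho)\rfloor)+i,\ \lambda_2,\dots,\lambda_k\big),\qquad1\le i\le N',\quad\lambda\in\mathbb Z^k.$$
Call $i$ the *type* of the cell and $\lambda$ its *label*. With $o_\lambda=\rho(N'\lambda_1,\lambda_2,\dots,\lambda_k)$, every point $s$ of the cell satisfies

$$|s-o_\lambda-(\xi_i,0,\dots,0)|_\infty\le2N'\rho=\eta_0/2.\tag{18}$$

Choose an integer $P>3/\rho$, and let $\chi(\lambda)\in\{1,\dots,P^k\}$ enumerate the residue classes of $\lambda$ modulo $P$. The *core* of a cell is the closed concentric cube of relative volume $1-\varepsilon/2$. On each cell let $g$ be $\zeta_i+4\chi(\lambda)$ times a translate of a fixed smooth function that equals 1 near the core and 0 near the boundary of the cell. Let $G$ be the union of the cores of types $1,\dots,N$.

Both $g$ and $G$ have period $N'P\rho$ in each coordinate. The density of $G$ is $(1-\varepsilon/2)L/(L+1)\ge1-\varepsilon$. Take $\eta\le\eta_0/2$ smaller than the volume of a core and small enough for (ii).

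Let $t\in G$ have type $i$ and label $\lambda$, and put $n(t)=n_i$. By (16) and (18), $E$ contains the $L$ cores with label $\lambda$ and type greater than $N$.

Now let $s\in E\cap G$ have type $i'$ and label $\lambda'$. As $W_{n_i}\subset[-1,1]^d$, we have
$$4|\chi(\lambda)-\chi(\lambda')|\le3,\qquad|o_\lambda-o_{\lambda'}|_\infty\le3.$$
The first inequality gives $\lambda\equiv\lambda'\pmod P$, and the second then gives $\lambda=\lambda'$. By (16) and (18), $i'=i$. Thus $E\cap G$ lies in a single core, and $|E\cap G|\le|E|/L$. ∎

**Proof of Theorem 1.** Fix a piece from Lemma 3 and let $F\in L^1(Q^*)$. Applied to the image of $|F|\,dt$ under $\Phi$, Lemma 5 is a weak type $(1,1)$ inequality on $Z$ for the averages over $E_n(t)$. These sets shrink to $t$. Approximating $F$ by continuous functions, we obtain

$$\frac1{|E_n(t)|}\int_{E_n(t)}F\to F(t)\quad\text{for a.e. }t\in Z.\tag{19}$$

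On $\Phi(Q^*)$ the measure $\mu$ is the image of $\varphi(t)\,dt$ for an integrable $\varphi$. Since $M$ is embedded, $M\cap S_n(\Phi(t))=\Phi(E_n(t))$ for large $n$. Given $f\in L^1(\mu)$, apply (19) to $\varphi$ and to $\varphi\,|f\circ\Phi-r|$ for all rational $r$, and take quotients. Letting $r$ approach $f(\Phi(t))$ gives (6) at $\Phi(t)$ for a.e. $t\in Z$ with $\varphi(t)>0$. The pieces cover $\mu$-almost all of $M$, so the windows differentiate $\mu$. Lemma 2 completes the proof. ∎

**Proof of Theorem 2.** For $r\ge1$ let $g_r,G_r,\eta_r$ come from Lemma 7 with $\varepsilon_r=2^{-r-1}\varepsilon$. Let $B_r\ge1$ bound $g_r$ and its partial derivatives of order at most $a_d/a_k+1$. For integers $\omega_1<\omega_2<\cdots$ put
$$\Delta_r=\operatorname{diag}(\omega_r^{a_1},\dots,\omega_r^{a_k}),\qquad\phi_r(t)=\omega_r^{-a_d}g_r(\Delta_rt),\qquad\phi=\sum_r\phi_r.$$
Choose the $\omega_r$ successively, so large that

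$$|\{t\in(0,1)^k:\Delta_rt\notin G_r\}|\le2\varepsilon_r,\qquad\omega_r\ge(2B_r)^r,\qquad\omega_r^\alpha\eta_r\ge r,\tag{20}$$

and, for all $r'<r$,

$$\omega_{r'}^{a_d}\sup|\phi_r|\le2^{-r}\eta_{r'},\qquad\omega_{r'}^{a_k}\omega_r^{-a_1}\le\eta_{r'}.\tag{21}$$

For $1<\beta<a_d/a_k$, the $C^\beta$ norm of $\phi_r$ is at most $CB_r\omega_r^{\beta a_k-a_d}$. This is summable by (20), so $\phi\in C^\beta$.

Let $T$ be uniform on $(0,1)^k$, and define
$$\Phi(t)=(t,0,\dots,0,\phi(t)),\qquad G=\{t\in(0,1)^k:\Delta_rt\in G_r\text{ for all }r\},$$
$$X=\Phi(T),\qquad Y=I(T\notin G).$$
Then $\mu\in\mathcal D(k,\beta)$ for all these $\beta$, $Y=m(X)$, and $P(T\in G)\ge1-\varepsilon$.

Fix $t\in G$ and $x=\Phi(t)$. Let $n_r$ be $\omega_r$ times the integer that Lemma 7(iii) assigns to $\Delta_rt\in G_r$. Define $f_r$ by
$$f_r(\Delta_rs)=\omega_r^{a_d}\sum_{r'\ge r}\phi_{r'}(s).$$
By the first part of (21), $\sup|f_r-g_r|\le\eta_r$. Let $E_r$ be the corresponding set in Lemma 7(iii).

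Each of the conditions $\Phi(s)\in S_{n_r}(x)$ and $\Delta_rs\in E_r$ forces $|s-t|_\infty\le\omega_r^{-a_1}$. For such $s$, Lemma 7(ii) and the second part of (21) give $\phi_{r'}(s)=\phi_{r'}(t)$ for all $r'<r$. The two conditions are therefore equivalent. For large $r$ they also imply $s\in(0,1)^k$. Hence, for large $r$,

$$\mu(S_{n_r}(x))\ge\eta_r\omega_r^{-(a_1+\dots+a_k)},\qquad P\{Y=0\mid X\in S_{n_r}(x)\}\le\varepsilon_r.\tag{22}$$

By (20) and $n_r\ge\omega_r$, we have $n_r\mu(S_{n_r}(x))\ge r$. When the window contains a sample point, $1-m_{n_r}(x)$ is at most $c_2/c_1$ times the proportion of zero responses in it. Therefore

$$E|1-m_{n_r}(x)|\le e^{-r}+(c_2/c_1)\varepsilon_r.\tag{23}$$

This is summable, so $m_{n_r}(x)\to1$ a.s. Since $m(x)=0$ and $m_n\le1$, Fubini's theorem gives the assertion. ∎

**Proof of the Corollary.** If (5) fails, Theorem 2 applies. If $a_d\le\beta a_k$, Theorem 1 applies.

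Suppose $a_d\le qa_1$. The theorem of [6] states that the solids
$$\Big\{z:\sum_l(|z_l-x_l|/r^{a_l})^q<1\Big\},\qquad x\in R^d,\ r>0,$$
then satisfy the Besicovitch covering lemma. As usual, this gives the weak type $(1,1)$ inequality and the differentiation theorem as $r\to0$, for every finite measure. The window $S_n(x)$ is the decreasing intersection of these solids as $r\downarrow1/n$. Hence (6) holds, and Lemma 2 applies. ∎

**Proof of Theorem 3.** *Sufficiency.* Let $\beta a_1\ge a_d$, and let $\mu$ have a density with respect to the surface measure $\sigma$ of $M$. Write $S_n'(x)$ for the Euclidean windows. By the proof of Theorem 1 they differentiate $\mu$, and $\mu(S_n'(x))\asymp\sigma(S_n'(x))$ as $n\to\infty$ for $\mu$-a.e. $x$.

For $x\in M$, let $J=J(x)$ be the set of $l$ such that, on the tangent space at $x$, the form $dx_l$ is not a combination of $dx_{l+1},\dots,dx_d$. The forms $dx_j$, $j\in J$, are a basis of the cotangent space. So near $x$ the manifold is a $C^\beta$ graph $x_l=f_l(t)$, $l\notin J$, over $t=(x_j)_{j\in J}$. The points of this graph having the same set $J$ lie over
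$$Z'=\{t:\partial_jf_l(t)=0\text{ whenever }j\in J,\ l\notin J,\ j<l\}.$$
Countably many such graphs suffice, so we may assume that $x$ lies over a density point $t$ of $Z'$.

For $j<l$, the Taylor polynomial of $\partial_jf_l$ of degree $\lceil\beta\rceil-2$ at $t$ vanishes. Otherwise its lowest homogeneous part would keep $\partial_jf_l$ nonzero near $t$ in an open cone, which is impossible at a density point. Thus $|\partial_jf_l(t+s)|\le C(x)|s|^{\beta-1}$. If $n$ is large and $|s_j|\le n^{-a_j}$ for all $j\in J$, it follows that
$$|f_l(t+s)-f_l(t)|\le C(x)\Big(\sum_{j\in J,\,j>l}n^{-a_j}+n^{-\beta a_1}\Big)\le C(x)n^{-a_l}.$$
So $S_n'(x)$ contains the graph over the box $|s_j|\le(C(x)n)^{-a_j}$, and it projects into the box $|s_j|\le n^{-a_j}$. Consequently

$$\mu(S_n'(x))\asymp n^{-\sum_{j\in J}a_j}\quad\text{for $\mu$-a.e. }x.\tag{24}$$

For any norm there is an integer $L$ with $S'_{Ln}(x)\subset S_n(x)\subset S'_{\lfloor n/L\rfloor}(x)$ for $n\ge L$. By (24) the outer and inner sets have comparable measure. Hence (6) passes to $S_n(x)$, and Lemma 2 gives (4).

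*Necessity.* Let $\beta a_1<a_d$, and use the norm
$$\|x\|=\max(|x_1|+|x_d|,\ |x_2|,\dots,|x_{d-1}|).$$
Take $\phi$ and $G\subset(0,1)$ from the proof of Theorem 2, carried out for $q=1$ and manifold dimension 1. With $T$ uniform on $(0,1)^k$, put
$$X=(T,0,\dots,0,\phi(T_1)),\qquad Y=I(T_1\notin G).$$
Then $\mu\in\mathcal D(k,\beta)$. Each window is the product of an $\ell^1$ window in the $(x_1,x_d)$-plane and a box in the other coordinates.

Let $x$ lie over $t\in(0,1)^k$ with $t_1\in G$. For large $r$, the second inequality of (22) is unchanged, while
$$n_r\mu(S_{n_r}(x))\ge\eta_r\omega_r^{-a_1}n_r^{1-(a_2+\dots+a_k)}\ge\eta_r\omega_r^\alpha\ge r.$$
Thus (23) holds although $m(x)=0$, and (4) fails. ∎

**Remark.** Suppose $a_1<a_k$ and $a_d>2a_1$. The last design belongs to $\mathcal D(k,\beta)$ for all $1<\beta<a_d/a_1$, so Theorem 1 applies to it with Euclidean windows. These windows lack the Besicovitch property. They are not doubling either: $\mu(S_n'(x))/\mu(S_{2n}'(x))$ is unbounded in $n$ on a set of positive measure, since otherwise (6) would pass to every norm as above.
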